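\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\Id}{\mathbf{I}_{3}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\vex}{\mathbf{vex}}
\newcommand{\Pa}{\boldsymbol{\mathcal{P}}_{a}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lam}{\underline{\lambda}}

\begin{document}

\title{A Short Stability Proof for Attitude Filters with Prescribed Performance on the Special Orthogonal Group SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the stability theorems for the semi-direct and direct attitude filters of Hashim, Brown, and McIsaac. The setting is theirs: exact measurements of two or more fixed non-collinear directions, a noise-free gyroscope with unknown constant bias, and a symmetric error transformation. If the initial error lies inside the performance bound and is not a half-turn, where the filters are undefined, then the closed-loop signals are bounded, the performance bound is kept, and the attitude error tends to the identity. The proof uses only the component of the correction along the axis of the attitude error, which is found by plane geometry. It needs no Rodrigues vector, no second derivative of the Lyapunov function, and no Barbalat lemma. It also shows that solutions stay away from the singularity of the gains, a point that the original analysis does not address.
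\end{abstract}

\begin{IEEEkeywords}
Attitude estimation, nonlinear complementary filter, prescribed performance, gyroscope bias, Lyapunov analysis, SO(3).
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{O}{rientation} must be known before an aircraft, a satellite, or a robot can be controlled. Two known directions observed from the body determine it algebraically \cite{shuster}. In practice these observations are fused with the output of a biased gyroscope, either by a Kalman-type filter \cite{crassidis} or by a nonlinear filter evolving on $\SO$.

The standard nonlinear design is the complementary filter of Mahony, Hamel, and Pflimlin \cite{mahony}. With constant gains it converges slowly from errors close to a half-turn. Zlotnik and Forbes \cite{zlotnik} and Berkane and Tayebi \cite{bt1,bt2} studied gains that grow with the error. In particular, \cite{bt1} shows that a gain with a pole at the half-turns gives exponential decay with an ideal gyroscope and tolerates bounded gyroscope disturbances.

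Prescribed performance, introduced by Bechlioulis and Rovithakis \cite{ppf}, confines an error to a shrinking envelope by means of a transformation that blows up at the boundary. Hashim, Brown, and McIsaac \cite{hbm} combined this transformation with a singular gain and bias adaptation. They obtained a semi-direct filter, which uses a reconstructed attitude, and a direct filter, which uses the measured vectors. The design was later extended to pose estimation \cite{pose} and to stochastic models \cite{stoch}. The main results of \cite{hbm} are its Theorems 1 and 2, one for each filter. They are proved separately, from a lemma computed in Rodrigues coordinates and from the Barbalat lemma. We know of no shorter proof in the literature.

This paper proves both theorems under their original assumptions: exact vector measurements, a constant gyroscope bias, a symmetric transformation, and an initial state at which the filter is defined. We keep the Lyapunov function of \cite{hbm} and replace the rest of the argument by three observations.
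\begin{enumerate}
\item The semi-direct filter is the direct filter for an orthonormal triad, with one gain multiplied by four.
\item The correction need only be known along the error axis. This one scalar gives the Lyapunov inequality and also keeps the error away from the half-turns.
\item The Lyapunov function stays nonincreasing when a small multiple of the fourth power of the attitude distance is added. That power is then a difference of two bounded monotone functions, so it converges.
\end{enumerate}
The second observation builds on the analysis without bias adaptation in \cite{bt1,bt2}. The third is a one-sided form of a familiar integrability argument \cite{tao,farkas}.

Section \ref{sec:notation} fixes notation. Section \ref{sec:problem} describes the measurements, the errors, and the performance bound. Section \ref{sec:filters} states and proves the two theorems. Section \ref{sec:compare} compares the proof with earlier work, and Section \ref{sec:conclusion} concludes. The only lemma is proved in Appendix A.

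\section{Math Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\Id$ for the identity matrix, and $\SO$ for the group of rotations of $\mathbb{R}^3$. The skew-symmetric matrix $[\alpha]_\times$ is defined by $[\alpha]_\times\beta=\alpha\times\beta$, and $\vex([\alpha]_\times)=\alpha$. For $A\in\mathbb{R}^{3\times3}$, put
\[
\Pa(A)=\tfrac12(A-A^\top),\qquad \|A\|_I=\tfrac14\Tr\{\Id-A\}.
\]
Comparing components gives
\begin{equation}\label{eq:cross}
\vex(\Pa(\beta\alpha^\top))=\tfrac12\,\alpha\times\beta .
\end{equation}
Every $Q\in\SO$ is a rotation through an angle $\theta\in[0,\pi]$ about a unit axis $u$, that is, $Q=\Id+\sin\theta\,[u]_\times+(1-\cos\theta)[u]_\times^2$. Taking the trace and the skew-symmetric part,
\begin{equation}\label{eq:angle}
\|Q\|_I=\tfrac12(1-\cos\theta),\qquad \vex(\Pa(Q))=\sin\theta\,u .
\end{equation}
We call $Q$ a \emph{half-turn} if $\theta=\pi$. This is equivalent to $\|Q\|_I=1$ and to $\Tr\{Q\}=-1$.

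\section{Problem Formulation with Prescribed Performance}\label{sec:problem}

\subsection{Kinematics and Measurements}

The true attitude $R\in\SO$ obeys $\dot R=R[\Omega]_\times$. The angular velocity $\Omega$ is locally integrable and need not be bounded. The measurement model is the one used for the stability analysis in \cite{hbm}.

\begin{assum}\label{as:meas}
The gyroscope returns $\Omega_m=\Omega+b$, where $b\in\mathbb{R}^3$ is an unknown constant. The vector sensors return $v_i=R^\top v_i^{\mathcal I}$, $i=1,\dots,n$, where the $v_i^{\mathcal I}$ are known constant unit vectors, not all collinear.
\end{assum}

Fix weights $s_i>0$ with $\sum_i s_i=3$. Let $M=\sum_i s_iv_iv_i^\top$, and let $\lam$ be the least eigenvalue of $3\Id-M$, so that
\begin{equation}\label{eq:lambda}
\lam=\min_{\|w\|=1}\ \sum_{i=1}^n s_i\|w\times v_i\|^2 .
\end{equation}
This number is positive because the $v_i$ are not all collinear. It is constant in time because they rotate together.

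\subsection{Estimator Structure and Error Measures}

Let $\hat R\in\SO$ and $\hat b\in\mathbb{R}^3$ be the estimates, and set
\[
\tilde R=R^\top\hat R,\qquad \tilde b=b-\hat b,\qquad \hat v_i=\hat R^\top v_i^{\mathcal I}.
\]
Then $v_i=\tilde R\hat v_i$ and $M\tilde R=\sum_i s_iv_i\hat v_i^\top$. We use the distance $x$, the weighted distance $e$, and the innovation $\psi$:
\begin{align}
x&=\|\tilde R\|_I\in[0,1],\nonumber\\
e&=\|M\tilde R\|_I=\tfrac14\textstyle\sum_i s_i(1-\hat v_i^\top v_i),\label{eq:e}\\
\psi&=\vex(\Pa(M\tilde R))=\tfrac12\textstyle\sum_i s_i\,\hat v_i\times v_i .\label{eq:psi}
\end{align}
The last equality follows from \eqref{eq:cross}. For an orthonormal triad with unit weights these quantities reduce to
\begin{equation}\label{eq:triad}
M=\Id,\quad \lam=2,\quad e=x,\quad \psi=\vex(\Pa(\tilde R)).
\end{equation}
Both filters will be seen to have the form
\begin{equation}\label{eq:structure}
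\dot{\hat R}=\hat R[\Omega_m-\hat b-W]_\times,\qquad W=\frac{\kappa}{\lam(1-x)}\,\psi .
\end{equation}
The next lemma says that this correction damps both distances at rate at least $\kappa$.

\begin{lem}\label{lem:damping}
Let Assumption \ref{as:meas} hold, and let $\hat R$ satisfy \eqref{eq:structure} on an interval where $x<1$, with $\hat b$ and $\kappa\ge0$ continuous. Then $e\ge\lam x/2$, the functions $e$ and $x$ are continuously differentiable, and
\begin{align}
\dot e&\le\tfrac12\psi^\top\tilde b-\kappa e,\label{eq:edot}\\
\dot x&\le\|\tilde b\|\sqrt{1-x}-\kappa x.\label{eq:xdot}
\end{align}
\end{lem}

\noindent\textbf{Proof.} The proof is given in Appendix A.

\subsection{Prescribed Performance}

Fix $\delta>0$, $\ell>0$, and $\xi_0\ge\xi_\infty>0$. The performance function
\[
\xi(t)=(\xi_0-\xi_\infty)\exp(-\ell t)+\xi_\infty
\]
satisfies $\xi_\infty\le\xi\le\xi_0$ and $0\le-\dot\xi/\xi\le\ell$. For $0\le e<\delta\xi$, the transformed error of \cite{hbm} and its slope $\mu=\partial\E/\partial e$ are
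\begin{align}
\E&=\frac12\ln\frac{\delta+e/\xi}{\delta-e/\xi}=\operatorname{artanh}\frac{e}{\delta\xi},\label{eq:E}\\
\mu&=\frac1{2\xi}\left(\frac1{\delta+e/\xi}+\frac1{\delta-e/\xi}\right)=\frac{\cosh^2\E}{\delta\xi}.\label{eq:mu}
\end{align}
The chain rule, and the inequality $\operatorname{artanh}z\ge z$ on $[0,1)$, give
\begin{equation}\label{eq:Efacts}
\dot\E=\mu\Big(\dot e-\frac{\dot\xi}{\xi}\,e\Big),\qquad \mu\E\ge\frac{e}{(\delta\xi_0)^2}.
\end{equation}

\begin{rem}
The transformation in \cite{hbm} has a constant $\underline\delta$ in the numerator of \eqref{eq:E} and a constant $\bar\delta$ in the denominator. The convergence proofs there take them equal \cite[Proposition 1 and Remark 4]{hbm}. This is necessary, since $\tilde R\to\Id$ implies $\E\to\frac12\ln(\underline\delta/\bar\delta)$.
\end{rem}

\section{Stability of the Complementary Filters on $\SO$ with Prescribed Performance}\label{sec:filters}

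Let $k_w,\gamma>0$ be arbitrary. By the \emph{closed-loop signals} we mean $\hat R$, $\tilde R$, $\hat b$, $\tilde b$, $\dot{\hat b}$, $\E$, $\mu$, $W$, and the scalar gains in $\dot{\hat b}$ and $W$. If these are bounded, then $\dot{\hat R}$ is bounded whenever the external input $\Omega$ is.

Each filter below is smooth in its state on the domain $\{x<1,\ e<\delta\xi\}$, and $\Omega$ enters it affinely. The only outside result we use is the basic existence theorem for such equations \cite[Sec.~I.5]{hale}. Each initial state in the domain has a unique maximal solution, defined on some $[0,T)$. If $T<\infty$, then $(t,\hat R,\hat b)$ leaves every compact subset of the domain.

\subsection{Semi-direct Attitude Filter}

Let $R_y$ be the attitude reconstructed from the measured vectors. Under Assumption \ref{as:meas} we have $R_y=R$, so $\tilde R=R_y^\top\hat R$ is available. The semi-direct filter of \cite{hbm} is
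\begin{equation}\label{eq:semi}
\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b-W]_\times,\\
\dot{\hat b}&=\tfrac12\gamma\mu\E\,\vex(\Pa(\tilde R)),\\
W&=2\,\frac{k_w\mu\E-\dot\xi/(4\xi)}{1-\|\tilde R\|_I}\,\vex(\Pa(\tilde R)),
\end{aligned}
\end{equation}
where $\E$ and $\mu$ are evaluated at $e=\|\tilde R\|_I$.

\begin{thm}[{\cite[Theorem 1]{hbm}}]\label{thm:semi}
Let Assumption \ref{as:meas} hold. Suppose that $\Tr\{\tilde R(0)\}\ne-1$ and that $\E(0)$ is finite, that is, $\|\tilde R(0)\|_I<\delta\xi_0$. Then, for every $\hat b(0)$, the solution of \eqref{eq:semi} exists for all $t\ge0$, the closed-loop signals are bounded, and $\|\tilde R\|_I<\delta\xi$ at all times. Moreover, $\E\to0$ and $\tilde R\to\Id$ as $t\to\infty$.
\end{thm}

This is a special case of Theorem \ref{thm:direct} below, which is proved independently.

\textbf{Proof.} In the direct filter \eqref{eq:direct}, take the standard basis as inertial vectors, take unit weights, and replace $k_w$ by $4k_w$. By \eqref{eq:triad} and \eqref{eq:upsilon}, the resulting equations are exactly \eqref{eq:semi}. \hfill$\blacksquare$

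\subsection{Direct Attitude Filter}

Assume, as in \cite{hbm}, that $M$ is nonsingular. With two measured directions, this is arranged by adjoining their normalized cross product. The measurements then determine $\Upsilon=\Tr\{M^{-1}\sum_i s_iv_i\hat v_i^\top\}=\Tr\{\tilde R\}$, and
\begin{equation}\label{eq:upsilon}
1+\Upsilon=4(1-x).
\end{equation}
The direct filter of \cite{hbm} is
\begin{equation}\label{eq:direct}
\begin{aligned}
\dot{\hat R}&=\hat R[\Omega_m-\hat b-W]_\times,\\
\dot{\hat b}&=\tfrac12\gamma\mu\E\,\psi,\\
W&=\frac4{\lam}\,\frac{k_w\mu\E-\dot\xi/\xi}{1+\Upsilon}\,\psi,
\end{aligned}
\end{equation}
where $\E$ and $\mu$ are evaluated at $e=\|M\tilde R\|_I$.

\begin{thm}[{\cite[Theorem 2]{hbm}}]\label{thm:direct}
Let Assumption \ref{as:meas} hold, with $M$ nonsingular. Suppose that $\Tr\{\tilde R(0)\}\ne-1$ and that $\E(0)$ is finite, that is, $e(0)<\delta\xi_0$. Then, for every $\hat b(0)$, the solution of \eqref{eq:direct} exists for all $t\ge0$, the closed-loop signals are bounded, and $\|M\tilde R\|_I<\delta\xi$ at all times. Moreover, $\E\to0$ and $\tilde R\to\Id$ as $t\to\infty$.
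\end{thm}

Inequality \eqref{eq:edot} will bound the transformed error and the bias error. Inequality \eqref{eq:xdot} will then exclude the half-turns and give convergence.

\textbf{Proof.} Work on the maximal interval $[0,T)$, and put $g=\mu\E\ge0$. By \eqref{eq:upsilon}, the filter has the form \eqref{eq:structure} with
\[
\kappa=k_wg-\dot\xi/\xi\ge k_wg ,
\]
so Lemma \ref{lem:damping} applies. From $e\ge\lam x/2$ and \eqref{eq:Efacts}, both $e$ and $g$ are at least fixed positive multiples of $x$. Hence there is a constant $c>0$ with
\[
\kappa\ge cx,\qquad k_wg^2e\ge cx^3 .
\]

\emph{Step 1: The performance bound.} Let
\[
V=\frac12\E^2+\frac1{2\gamma}\|\tilde b\|^2 .
\]
By \eqref{eq:Efacts}, the bias law, and \eqref{eq:edot},
\begin{equation}\label{eq:Vdot}
\dot V=g\Big(\dot e-\frac{\dot\xi}{\xi}e-\frac12\psi^\top\tilde b\Big)\le-k_wg^2e\le-cx^3 .
\end{equation}
Thus $\|\tilde b\|\le B:=\sqrt{2\gamma V(0)}$ and $\E\le\sqrt{2V(0)}$. The second bound says that $e/(\delta\xi)\le\tanh\sqrt{2V(0)}<1$.

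\emph{Step 2: The half-turns.} Inequality \eqref{eq:xdot} now gives
\begin{equation}\label{eq:scalar}
\dot x\le B\sqrt{1-x}-cx^2 .
\end{equation}
Choose $x_*\in(x(0),1)$ so close to $1$ that the right-hand side is negative at $x_*$. Then $x<x_*$ throughout, since at a first time with $x=x_*$ we would have $\dot x\ge0$. Together with Step 1, this would confine the solution to a compact subset of the domain if $T$ were finite. So $T=\infty$. By \eqref{eq:mu} and Step 1, $\mu$, $g$, and $\kappa$ are bounded. Since $\|\psi\|\le3/2$ and $1-x>1-x_*$, all closed-loop signals are bounded.

\emph{Step 3: Convergence.} By \eqref{eq:scalar} we have $\dot x\le B$, so \eqref{eq:Vdot} gives
\[
\frac{d}{dt}\big(4BV+cx^4\big)\le-4Bcx^3+4cx^3B=0 .
\]
Both $V$ and $4BV+cx^4$ are nonnegative and nonincreasing, so both converge. Hence $x$ converges. Its limit is zero, because otherwise \eqref{eq:Vdot} would drive $V$ below zero. Therefore $\tilde R\to\Id$ by \eqref{eq:angle}, and $e\to0$ by \eqref{eq:e}. Finally, $\E\to0$ because $\xi\ge\xi_\infty$. \hfill$\blacksquare$

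\begin{rem}
\textbf{(Initial conditions)} The hypothesis in \cite{hbm} reads $\tilde R(0)\notin\mathcal U$. In Section III-B of that paper, $\mathcal U$ is the set of half-turns, while the theorem statements add $\tilde b(0)=0$ to its definition. At a half-turn, \eqref{eq:semi} and \eqref{eq:direct} divide by zero whatever the value of $\tilde b(0)$. Theorems \ref{thm:semi} and \ref{thm:direct} therefore cover every initial state at which the filters are defined.
\end{rem}

\section{Comparison with the Literature}\label{sec:compare}

\subsection{Present Proof vs Original Proof}

The filters, the function $V$, and the cancellation of the bias term in \eqref{eq:Vdot} are due to \cite{hbm}. To bound $\|\psi\|$ from below, that paper computes the whole vector $\psi$ in Rodrigues coordinates, expands its squared norm, and estimates a difference of two rational expressions. Here that computation is replaced by $\|\psi\|\ge|u^\top\psi|$, where $u$ is the error axis. For convergence, \cite{hbm} works with $\ddot V$ and $\dot\mu$ for each filter and invokes the Barbalat lemma. Step 3 uses only $\dot x\le B$, and no gain is ever differentiated.

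The shorter route also settles two points in the original argument. First, for the direct filter, \cite{hbm} estimates $\ddot V$ by differentiating an upper bound on $\dot V$, which does not bound $\ddot V$. No such estimate is needed here. Second, \cite{hbm} does not show that the denominator of $W$ stays away from zero. A bound on $V$ does not imply this, because $V$ is finite at any half-turn with $e<\delta\xi$. Step 2 supplies the missing bound.

\subsection{Present Proof vs Related Analyses}

The vector expressions \eqref{eq:e} and \eqref{eq:psi}, and the formula for $\dot e$ in Appendix A, are standard from \cite{mahony}. The closest analysis is that of Berkane and Tayebi. In \cite{bt1} they record the first identity in \eqref{eq:axial}, and they express the unweighted distance and innovation through a triad of vectors. They also show that the unweighted filter with gain proportional to $1/(1-x)$ is input-to-state stable with respect to gyroscope disturbances. In \cite{bt1,bt2} they show by trace identities that the weighted innovation decreases $x$. Inequality \eqref{eq:xdot} and Step 2 are versions of these facts. The filters analyzed there have no bias adaptation and no performance bound, so those results do not contain Theorems \ref{thm:semi} and \ref{thm:direct}.

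Step 3 is related to Tao's result that a square-integrable function with bounded derivative tends to zero \cite{tao}; see \cite{farkas} for other exponents. None of the results in this subsection is assumed in our proof.

\section{Conclusion}\label{sec:conclusion}

Both stability theorems of \cite{hbm} have been proved, in their original noise-free setting, from two scalar differential inequalities. The inequalities come from the component of the correction along the error axis. For every initial state at which the filters are defined, they give global existence, bounded signals, the performance bound, and convergence of the attitude error to the identity.

\section*{Appendix A}
\begin{center}\textbf{Proof of Lemma \ref{lem:damping}}\end{center}

At a given time, let $\theta$ and $u$ be the angle and axis of $\tilde R$, with $u$ arbitrary if $\theta=0$. Neither will be differentiated. By \eqref{eq:angle}, $1-\cos\theta=2x$ and $\sin^2\theta=4x(1-x)$.

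Since $v_i=\tilde R\hat v_i$, the unit vectors $\hat v_i$ and $v_i$ have the same component along $u$. Their projections on the plane $u^\perp$ have the same length $r_i=\|u\times v_i\|$, and the second is the first turned through $\theta$. Hence
\[
1-\hat v_i^\top v_i=r_i^2(1-\cos\theta),\qquad u^\top(\hat v_i\times v_i)=r_i^2\sin\theta .
\]
Put $m=\sum_i s_ir_i^2$, so that $m\ge\lam$ by \eqref{eq:lambda}. Summing with the weights $s_i$ gives
\begin{equation}\label{eq:axial}
e=\frac m2\,x,\qquad u^\top\psi=\frac m2\sin\theta .
\end{equation}
In particular, $e\ge\lam x/2$.

Next, $\dot v_i=v_i\times\Omega$ and $\dot{\hat v}_i=\hat v_i\times(\Omega+\tilde b-W)$. The terms in $\Omega$ cancel in the derivative of $\hat v_i^\top v_i$, which equals $-(\hat v_i\times v_i)^\top(\tilde b-W)$. Therefore
\begin{equation}\label{eq:rates}
\dot e=\tfrac12\psi^\top(\tilde b-W),\qquad \dot x=\tfrac12\sin\theta\,u^\top(\tilde b-W).
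\end{equation}
The first formula holds for any $W$ and any family of vectors, and the second is its special case \eqref{eq:triad}. Both right-hand sides are continuous in time, since $\sin\theta\,u=\vex(\Pa(\tilde R))$. So $e$ and $x$ are continuously differentiable.

Finally, \eqref{eq:structure}, \eqref{eq:axial}, and $\|\psi\|\ge|u^\top\psi|$ give
\begin{align*}
\tfrac12\psi^\top W&\ge\frac{\kappa\,(u^\top\psi)^2}{2\lam(1-x)}=\frac m{\lam}\,\kappa e\ge\kappa e,\\
\tfrac12\sin\theta\,u^\top W&=\frac{\kappa\,m\sin^2\theta}{4\lam(1-x)}=\frac m{\lam}\,\kappa x\ge\kappa x .
\end{align*}
Substituting in \eqref{eq:rates} and using $0\le\frac12\sin\theta\le\sqrt{1-x}$ proves \eqref{eq:edot} and \eqref{eq:xdot}. \hfill$\blacksquare$

\end{document}
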